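\documentclass[]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}
\usepackage{fullpage}

\title{A Simpler Proof of Fast Convergence of Stochastic Gradient Descent under Strong Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the theorem of \citet{schmidt2013} that, under a strong growth condition, constant step-size stochastic gradient descent converges at rate $O(1/k)$ on smooth convex functions and linearly on strongly convex ones. The existing proofs of the $O(1/k)$ rate balance the function value against the distance to a solution, using weights chosen to cancel a squared gradient. We show that no balancing is needed, since each quantity decreases in expectation on its own. The resulting proof has no auxiliary parameter, and it removes one of the two terms in the original bound.
\end{abstract}

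\section{Stochastic Gradient Descent with a Constant Step Size}

Let $f_1,\dots,f_N$ be differentiable functions, and consider the problem
\[
\min_{x \in \mathbb{R}^P} f(x) := \frac{1}{N}\sum_{i=1}^N f_i(x).
\]
Throughout, $f$ is convex, has a minimizer $x^*$, and has an $L$-Lipschitz gradient $f'$. The individual $f_i$ need not be convex or have Lipschitz gradients. We use these hypotheses through $f'(x^*)=0$ and the usual bounds, valid for all $x$ and $y$,
\begin{align}
f(y) &\leq f(x) + \langle f'(x),y-x\rangle + \frac{L}{2}\|y-x\|^2, \label{eq:upper}\\
f(y) &\geq f(x) + \langle f'(x),y-x\rangle + \frac{\mu}{2}\|y-x\|^2. \label{eq:lower}
\end{align}
Convexity is the case $\mu=0$ of~\eqref{eq:lower}, and \emph{strong} convexity is the case $0<\mu\leq L$.

Given a point $x_0$ and a step size $\alpha>0$, the \emph{stochastic gradient} method sets
\begin{equation}
\label{eq:sgd}
x_{k+1} = x_k - \alpha f_i'(x_k),
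\end{equation}
with $i$ drawn uniformly from $\{1,\dots,N\}$, independently at each iteration. We measure its error by
\[
\Delta_k := \mathbb{E}[f(x_k)] - f(x^*).
\]
With exact gradients and a small enough $\alpha$, this error is $O(1/k)$, and it decays geometrically when $\mu>0$ \citep[\S2.1.5]{nesterov2004}. With sampled gradients it need not tend to zero, but \citet{schmidt2013} recovered both rates under a growth condition on the $f_i'$. This note gives a simpler proof of their result, with the same hypotheses and step sizes and with constants that are at least as good.

\section{The Strong Growth Condition}

The condition, which goes back to \citet{solodov1998} and \citet{tseng1998}, asks for a constant $B$ such that
\begin{equation}
\label{eq:growth}
\max_i \|f_i'(x)\| \leq B\|f'(x)\| \quad \text{for all } x.
\end{equation}
We take $B\geq1$, which the triangle inequality forces unless $f$ is constant. Under~\eqref{eq:growth}, Schmidt and Le Roux prove that if $\mu>0$ and $0<\alpha<2/(LB^2)$, then
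\begin{equation}
\label{eq:linear}
\Delta_k \leq \rho^k\Delta_0, \qquad \rho := 1-2\mu\alpha\left(1-\frac{\alpha LB^2}{2}\right).
\end{equation}
For convex $f$ and $\alpha=1/(LB^2)$, their argument gives, for $k\geq1$,\footnote{Their final display has $x_{k+1}$ on the left and writes $f(0)$ for $f(x_0)$. Our bound~\eqref{eq:final} also implies it as printed.}
\begin{equation}
\label{eq:sublinear}
\Delta_k \leq \frac{2(B^2-1)\Delta_0 + LB^2\|x_0-x^*\|^2}{2k}.
\end{equation}

Most of the work lies in~\eqref{eq:sublinear}. Expanding $\|x_{k+1}-x^*\|^2$ and applying convexity between $x_k$ and $x^*$ leaves an unwanted term $\alpha^2B^2\|f'(x_k)\|^2$. \citet[\S7]{schmidt2013} cancel it against the decrease in $f$, by merging the two estimates with a weight $\beta$, solving for $\beta$, and unwinding a coupled recursion. \citet[Theorem~17]{gupta2024} obtain the $O(1/k)$ rate from a Lyapunov sequence with an offset parameter, which is the simplest earlier proof we know. Arguments of that type also couple the two estimates: they track $t_k\Delta_k+\frac12\mathbb{E}[\|x_k-x^*\|^2]$, and one must choose growing weights $t_k$ and check the signs of the remaining coefficients \citep[see][]{bansal2019,taylor2019}. \citet[Theorem~6]{vaswani2019} need only a weaker growth condition, but they average the iterates and take a smaller step.

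We avoid the coupling by applying convexity between $x_k$ and the shifted point $x^*+f'(x_k)/L$. The unwanted term is then absorbed where it arises, so there is no weight to choose and no joint recursion to solve. The shift yields a classical inequality \citep[Theorem~2.1.5]{nesterov2004}, whose one-line proof we include. Using it to absorb a squared gradient is familiar for exact gradients, and also when every $f_i$ is convex and smooth, as in \citet[proof of Lemma~3]{schliserman2026}. Under strong growth, \citet[Lemma~2(a) and \S5.1]{tamizholi2026} use co-coercivity of $f'$ in a similar way to bound gradient norms. Our contribution is the observation that this inequality, applied to the average $f$ alone, covers exactly the step size $1/(LB^2)$ and gives a stronger form of~\eqref{eq:sublinear}.

The simplification is thus in Section~\ref{sec:convex}. The proof of~\eqref{eq:linear} was already short. Sections~\ref{sec:sampling}--\ref{sec:linear} follow Schmidt and Le Roux's version of the argument of \citet{polyak1963}, dropping their error vector as is now customary \citep[\S4]{bottou2018}.

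\section{Sampling Properties}
\label{sec:sampling}

Write $g_k := f'(x_k)$, and let $\mathbb{E}_k$ denote the average over the index drawn at iteration $k$, with $x_k$ held fixed. Uniform sampling and~\eqref{eq:growth} give
\begin{equation}
\label{eq:moments}
\mathbb{E}_k[f_i'(x_k)] = g_k, \qquad \mathbb{E}_k[\|f_i'(x_k)\|^2] \leq B^2\|g_k\|^2.
\end{equation}
Nothing else about the $f_i$ will be used. Each $x_k$ takes finitely many values, so all expectations are finite.

\section{Descent in Expectation}

Apply~\eqref{eq:upper} with $x=x_k$ and $y=x_{k+1}$. By~\eqref{eq:sgd} and~\eqref{eq:moments},
\begin{equation}
\label{eq:descent}
\mathbb{E}_k[f(x_{k+1})] \leq f(x_k) - \alpha\|g_k\|^2 + \frac{L\alpha^2B^2}{2}\|g_k\|^2 = f(x_k) - \alpha\left(1-\frac{\alpha LB^2}{2}\right)\|g_k\|^2.
\end{equation}
Hence $\Delta_k$ is non-increasing whenever $0<\alpha<2/(LB^2)$.

\section{Linear Rate for Strongly Convex Objectives}
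\label{sec:linear}

Suppose that $\mu>0$ and $0<\alpha<2/(LB^2)$. Taking $x=x_k$ and $y=x^*$ in~\eqref{eq:lower} and completing the square,
\[
f(x_k)-f(x^*) \leq \langle g_k,x_k-x^*\rangle - \frac{\mu}{2}\|x_k-x^*\|^2 \leq \frac{1}{2\mu}\|g_k\|^2.
\]
Substituting this lower bound on $\|g_k\|^2$ into~\eqref{eq:descent} and taking expectations gives $\Delta_{k+1}\leq\rho\Delta_k$. Since $0\leq 1-\mu/(LB^2)\leq\rho<1$, induction proves~\eqref{eq:linear}. The step size $\alpha=1/(LB^2)$ gives $\rho=1-\mu/(LB^2)$.

\section{Sublinear $O(1/k)$ Rate for Convex Objectives}
\label{sec:convex}

Now let $\mu=0$ and $0<\alpha\leq1/(LB^2)$. Bound $f$ at the point $y=x^*+g_k/L$ from below by~\eqref{eq:lower} with $x=x_k$, and from above by~\eqref{eq:upper} with $x=x^*$:
\begin{equation}
\label{eq:shift}
f(x_k) - \langle g_k,x_k-x^*\rangle + \frac{1}{L}\|g_k\|^2 \;\leq\; f(y) \;\leq\; f(x^*) + \frac{1}{2L}\|g_k\|^2.
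\end{equation}
Next, expand the squared distance to $x^*$. Using first~\eqref{eq:moments} with $\alpha B^2\leq1/L$, and then~\eqref{eq:shift}, we get
\begin{equation}
\label{eq:distance}
\begin{aligned}
\mathbb{E}_k[\|x_{k+1}-x^*\|^2] &\leq \|x_k-x^*\|^2 - 2\alpha\langle g_k,x_k-x^*\rangle + \frac{\alpha}{L}\|g_k\|^2\\
&\leq \|x_k-x^*\|^2 - 2\alpha\,[f(x_k)-f(x^*)].
\end{aligned}
\end{equation}
In expectation, \eqref{eq:distance} telescopes. Because the errors are non-increasing by~\eqref{eq:descent}, for every $k\geq0$ we have
\[
(k+1)\Delta_k \leq \sum_{j=0}^{k}\Delta_j \leq \frac{\|x_0-x^*\|^2}{2\alpha}.
\]
At $\alpha=1/(LB^2)$ this reads
\begin{equation}
\label{eq:final}
\mathbb{E}[f(x_k)]-f(x^*) \leq \frac{LB^2\|x_0-x^*\|^2}{2(k+1)},
\end{equation}
which proves~\eqref{eq:sublinear} and shows that its non-negative term $2(B^2-1)\Delta_0$ can be deleted.

\end{document}
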